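# A Representation Theorem for Mixed Membership Models of Continuous and Mixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed membership model must specify the distribution of an observation that belongs partly to several latent features. For continuous data, several incompatible specifications are in use. We show that two requirements decide between them. The model for a linear summary of the outcome should agree with the model for the full outcome, and a scalar observation should lie stochastically between the smallest and the largest feature. With $K$ features and data of dimension $P\ge\max(2,K-1)$, these requirements hold if and only if the observation is a convex combination of one draw of the possibly dependent features, with weights independent of that draw. The existence of a membership vector is part of the conclusion, and no continuity or parametric form is assumed. The dimension threshold is exact. We also give a quantitative version for approximate requirements and a version for models specified only on Gaussian features. For mixed continuous and categorical data, the same principles yield a single model class containing both convex combinations and the classical grade of membership model. Finally, we classify all models that satisfy the first requirement in every dimension.

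## 1 Introduction

A finite mixture model describes a heterogeneous population through a few latent classes and assigns each observation to one of them. A *mixed membership model* lets an observation share in several classes, which are then called *features*. Before such a model can be fitted, one has to decide what sharing means. Given the distribution of the features, what is the distribution of an observation that belongs partly to each? This manuscript shows that two elementary consistency requirements determine the answer.

For categorical data there is a standard construction, in which each item is copied from a randomly chosen feature (Pritchard et al., 2000; Blei et al., 2003; Erosheva et al., 2004). For continuous and mixed data there is no such agreement (Galyardt, 2014; Gruhl and Erosheva, 2014). Heller et al. (2008) multiply powers of the feature densities. The normal compositional model averages independent draws from the features (Stein, 2003), and latent simplex models average their means (Yurochkin et al., 2019). Marco et al. (2022) proposed convex combinations of *dependent* Gaussian features, and supported this choice by its flexibility and ease of interpretation. Recent theory studies identifiability and estimation after one of these sampling models has been adopted (Chakraborty and Nguyen, 2026; Dharmawan and Chin, 2026; Qing, 2026). It does not say which should be adopted, or what the alternatives are.

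The closest axiomatic results concern other objects. Aczél and Wagner (1980) characterized weighted averages of numbers. McConway (1981) showed that pooling rules which commute with all coarsenings of the sample space and preserve impossible events are mixtures, and Koliander et al. (2022) developed such results for densities. Pooling rules see only the separate distributions being pooled, so they cannot describe dependent features. In convex geometry, Gardner et al. (2013) characterized the operations between convex sets that commute with projections. Our first requirement is a probabilistic counterpart of theirs. One of our results also uses the description of processes with exchangeable increments by Kallenberg (1973, 2005).

We make four contributions. (i) We prove that, above an exact dimension threshold, the convex combination of Marco et al. (2022) is the only construction meeting the two requirements. As in de Finetti's theorem, a latent variable is deduced from conditions that do not mention one. (ii) We obtain exact and approximate versions for models defined only on Gaussian features. (iii) We determine the corresponding model for mixed data. (iv) We classify all models that are consistent under linear summaries in every dimension. The results are stated in Section 2 and applied to existing models in Section 3. Section 4 discusses their scope. Proofs are given in the Supplementary Material.

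## 2 Finite Mixture and Mixed Membership Rules

Fix $K\ge2$, and let $\Delta\subset\mathbb R^K$ be the unit simplex, with vertices $e_1,\dots,e_K$. Let $F=[f_1,\dots,f_K]$ be a random $p\times K$ matrix whose columns are the features. We write $\mu=\mathbb EF=[\nu_1,\dots,\nu_K]$ and $C^{(k,l)}=\operatorname{Cov}(f_k,f_l)$. When $p=1$ the features form a row, denoted by $X=(X_1,\dots,X_K)$.

Let $\mathcal L_p$ be the set of laws of $F$ with finite moments of all orders. Let $\mathcal D_p\subset\mathcal L_p$ consist of the laws under which each $f_k$ has a strictly positive density. A *rule of order* $P\in\{1,2,\dots,\infty\}$ assigns to every law in $\mathcal D_p$, for every finite $p\le P$, a probability measure $T(F)$ on $\mathbb R^p$. This measure is the distribution of a mixed observation, and we call $y\sim T(F)$ the *outcome*. The map $T$ need not be continuous or measurable.

Three examples are as follows. If $p_k$ is the density of $f_k$ and $z=(Z_1,\dots,Z_K)'\in\Delta$, the finite mixture and the product rule of Heller et al. (2008) have densities

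$$\sum_{k=1}^KZ_kp_k(y)\qquad\text{and}\qquad \text{const}\times\prod_{k=1}^Kp_k(y)^{Z_k}.\tag{1}$$

The rule of Marco et al. (2022) is

$$y=_dFz=\sum_{k=1}^KZ_kf_k,\tag{2}$$

where $z$ is fixed or is drawn independently of $F$. Measurement error is included in (2) by adding the same noise vector to every feature.

We consider two assumptions.

**Assumption 1 (Coherence).** *If $y\sim T(F)$, $t\ne0$ and $b\in\mathbb R$, then $t'y+b\sim T(t'F+b\mathbf 1')$.*

**Assumption 2 (Betweenness).** *If $p=1$ and $y\sim T(X)$, then for all $s$,*

$$\mathbb P(\max_kX_k\le s)\le\mathbb P(y\le s)\le\mathbb P(\min_kX_k\le s).$$

Under Assumption 1, an analyst who models a set of electrodes and an analyst who models only their average do not contradict each other. The same holds for omitting variables, binning them or changing their units. Assumption 2 says that a mixed observation is no more extreme than the features. It implies that mixing identical features changes nothing. Neither assumption says that the outcome is computed from a realization of the features.

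Distances between laws on $\mathbb R$ are measured by $d(\alpha,\beta)=\inf\mathbb E\min(|\xi-\eta|,1)$, where the infimum is over couplings of $\xi\sim\alpha$ and $\eta\sim\beta$. This is a complete metric for weak convergence.

### 2.1 Mixed Membership as a Convex Combination of Dependent Features

We required positive densities so that the product rule in (1) is a legitimate candidate. Coherence removes the need for this restriction.

**Lemma 2.1.** *Let $T$ be a coherent rule of order $P\ge2$. Let $G$ be a matrix of independent standard normal variables, independent of $F$. The weak limit of $T(F+\delta G)$ as $\delta\downarrow0$ exists on $\mathcal L_p$ and extends $T$. The extension commutes with all affine maps between spaces of dimension at most $P$, and satisfies Assumption 2 if $T$ does. The same statements hold within the class of jointly Gaussian feature laws.*

We write $T$ for the extension too. In particular, $T(x)$ is defined for a nonrandom row $x\in\mathbb R^K$. The central step shows that the rule must act on a single realization of the features. It uses coherence only for the sum of two variables.

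**Lemma 2.2.** *Let $T$ be defined on $\mathcal L_1$ and satisfy Assumption 2. Suppose that for any jointly distributed rows $X$ and $Y$ there is a pair $(\xi,\eta)$ with*

$$\xi\sim T(X),\qquad\eta\sim T(Y),\qquad\xi+\eta\sim T(X+Y).\tag{3}$$

*Then $x\mapsto T(x)$ is weakly continuous and $T(X)=\int T(x)\,\mathbb P(X\in dx)$.*

In the main theorem, $F_\#H$ denotes the image of $H$ under $z\mapsto Fz$.

**Theorem 2.3.**

*(a) Let $P\ge\max(2,K-1)$. A rule of order $P$ satisfies Assumptions 1 and 2 if and only if it has the form (2) for a random $z\in\Delta$ independent of $F$. The law of $z$ is unique, and is the same for all $F$ and $p$.*

*(b) Let $2\le P<\infty$. A rule of order $P$ satisfies Assumptions 1 and 2 if and only if $T(F)=\mathbb E[F_\#H]$, where $H$ is a Schwartz distribution supported in $\Delta$ whose linear images in $\mathbb R^P$ are all probability measures. The distribution $H$ is unique.*

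*(c) If $P<\max(2,K-1)$, some rule of order $P$ satisfies both assumptions and is not of the form (2).*

Part (a) covers the usual situation, in which there are more variables than features. Parts (b) and (c) show what goes wrong when $2\le P<K-1$: a law of memberships still exists in a generalized sense, but it need not be positive. The theorem also explains the role of dependence between features.

**Corollary 2.4.** *A rule as in Theorem 2.3(a) depends only on the separate laws of $f_1,\dots,f_K$ if and only if it is a finite mixture.*

Thus a model that meets both assumptions and goes beyond uncertain membership must specify a joint distribution for the features. The conclusion also survives small violations of the assumptions.

**Theorem 2.5.** *Let $T$ be defined on all bounded feature laws with $p\le K+3$. Suppose that:*

1. *$T$ commutes with affine maps up to $\epsilon$ in total variation;*
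2. *when all features coincide, $T(F)$ is within $\epsilon$ of their common law in total variation;*
3. *the inequalities in Assumption 2 hold up to an additive $\epsilon$.*

*Then there is a random $z\in\Delta$, independent of the features, such that $d\big(T(X),\operatorname{law}(Xz)\big)\le45K\epsilon$ for every row $X$ with entries in $[0,1]$.*

### 2.2 Gaussian Features

One may object that a model intended for Gaussian features need not be defined on any others. The next result makes no demand outside the Gaussian family. We write $W_2$ for the quadratic Wasserstein distance and $\Sigma=\operatorname{Cov}(\operatorname{vec}F)$.

**Theorem 2.6.** *Let $T$ be a rule of order $P\ge2$, defined only for jointly Gaussian features, that satisfies Assumptions 1 and 2. Extend it as in Lemma 2.1.*

*(a) If every $T(F)$ is Gaussian, there is a nonrandom $z\in\Delta$ such that*

$$T(F)=\mathcal N\Big(\sum_kZ_k\nu_k,\ \sum_{k,l}Z_kZ_lC^{(k,l)}\Big).\tag{4}$$

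*(b) With no condition on the outcomes, there is a random $z\in\Delta$, independent of the features, such that*

$$W_2\big(T(F),\operatorname{law}(Fz)\big)\le4M^{-1/4}(\operatorname{tr}\Sigma)^{1/2}$$

*whenever $M\ge1$ is an integer, $\operatorname{rank}\Sigma\le M$ and $K(M+1)\le P$. In particular, (2) holds exactly if $P=\infty$.*

*(c) For every finite $P\ge2$, some such rule is not exactly of the form (2).*

Equation (4) is the sampling model of Marco et al. (2022). By part (a), it is the only Gaussian model that meets the two assumptions, already for bivariate data. Part (b) covers their high-dimensional setting, in which the features have few eigencomponents compared with $P$.

### 2.3 Mixed Continuous and Categorical Data

A *format* is a space $\mathbb R^p\times A_1\times\dots\times A_q$, where $p,q\ge0$ and each $A_j$ is a finite set of categories. A feature is now $f_k=(f_k^0,f_k^1,\dots,f_k^q)$, with continuous part $f_k^0$. A map between formats is *admissible* if it has the form

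$$(x,c_1,\dots,c_q)\mapsto\big(Ax+b,\ g_1(c_{j_1}),\dots,g_r(c_{j_r})\big),$$

with distinct indices $j_1,\dots,j_r$ and arbitrary recodings $g_i$.

**Assumption 3.** *The rule is defined for all formats and all feature laws whose continuous parts have finite moments of all orders. It commutes with admissible maps and satisfies Assumption 2 on the format $\mathbb R$. When all features coincide almost surely, it returns their common law.*

**Theorem 2.7.** *Assumption 3 holds if and only if there is a random pair $(z,\pi)\in\Delta\times\Delta$ such that*

$$y=_d\Big(\sum_kZ_kf_k^0,\ f^1_{\kappa_1},\dots,f^q_{\kappa_q}\Big),\qquad\kappa_1,\kappa_2,\ldots\mid z,\pi\ \sim_{iid}\operatorname{Cat}(\pi),\tag{5}$$

*with $(z,\pi,\kappa_1,\kappa_2,\dots)$ independent of the features. The law of $(z,\pi)$ is unique.*

Continuous variables are averaged, and categorical items are copied. When the features' entries for different items are independent, the categorical part of (5) is the grade of membership model. Averaging and copying therefore come from the same principle, applied to different measurement scales.

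The vectors $z$ and $\pi$ may differ. Suppose feature $k$ has continuous part $e_k$ and all items equal to $k$, so that its continuous part records the frequencies of its items. This relation persists for the outcome as $q\to\infty$ exactly when $z=\pi$.

### 2.4 Coherent Rules without Betweenness

We finally drop Assumption 2. Coherence alone already forces a form of continuity.

**Lemma 2.8.** *Let $T$ be a coherent rule of order at least $2$. If rows $X_n$ with laws in $\mathcal L_1$ have mean zero and tend to zero in $L^r$ for every finite $r$, then $T(X_n)\to\delta_0$ weakly.*

**Theorem 2.9.** *A rule of order $\infty$ is coherent if and only if*

$$y=_d\mu a+\sum_{j\ge1}(F_j-\mu)w_j+\Big(\sum_{k,l}S_{kl}C^{(k,l)}\Big)^{1/2}g.\tag{6}$$

*Here $F_1,F_2,\dots$ are independent copies of $F$, and $g\sim\mathcal N(0,I_p)$ is independent of them. The random vectors $a,w_1,w_2,\ldots\in\mathbb R^K$ and the random positive semi-definite matrix $S$ are independent of $(g,F_1,F_2,\dots)$, and satisfy $\mathbf 1'a=1$ and $\sum_j|w_j|^2<\infty$. Their joint law does not depend on $F$ or $p$. It is unique up to reordering the $w_j$ and inserting zeros.*

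## 3 Examples and Case Studies

### 3.1 A Case Study on the Product Rule

Take $K=p=2$, $z=(1/2,1/2)'$, $0<r<1$, and Gaussian features with

$$\nu_1=\begin{pmatrix}0\\-b\end{pmatrix},\quad\nu_2=\begin{pmatrix}0\\b\end{pmatrix},\quad C^{(1,1)}=\begin{pmatrix}1&r\\r&1\end{pmatrix},\quad C^{(2,2)}=\begin{pmatrix}1&-r\\-r&1\end{pmatrix}.$$

Averaging the natural parameters shows that the product rule gives $\mathcal N\big((rb,0)',(1-r^2)I_2\big)$. The first variable is standard normal under both features, and it remains so if the rule is applied to that variable alone. Once the second variable is recorded, its mean becomes $rb$, which can be arbitrarily large.

Marco et al. (2022) criticized the influence of the covariances on the mean under this rule. Corollary 2.4 shows that the rule cannot be repaired. Any replacement that uses only the feature densities and satisfies both assumptions is a finite mixture.

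### 3.2 A Case Study on Existing Sampling Models

The following constructions are all instances of (6). Here $J,J_1,J_2,\dots$ are independent $\operatorname{Cat}(z)$ labels.

| Construction | $a$ | Nonzero $w_j$ | $S$ |
|---|---|---|---|
| Finite mixture | $e_J$ | $e_J$ | $0$ |
| Convex combination (2) | $z$ | $z$ | $0$ |
| Independent draw from each feature | $z$ | $Z_1e_1,\dots,Z_Ke_K$ | $0$ |
| Simplex of feature means | $z$ | none | $0$ |
| Average of $n$ cells or words | $\sum_jw_j$ | $e_{J_1}/n,\dots,e_{J_n}/n$ | $0$ |
| Gaussian with averaged means and covariances | $z$ | none | $\operatorname{diag}(z)$ |

By Theorems 2.3 and 2.9, a rule of the form (6) satisfies betweenness exactly when, almost surely, $S=0$ and there is one nonzero $w_j$, which equals $a$ and lies in $\Delta$. For Gaussian features, every rule (6) reduces to

$$y\mid a,B\sim\mathcal N\Big(\mu a,\ \sum_{k,l}B_{kl}C^{(k,l)}\Big),\qquad B=S+\sum_jw_jw_j'.$$

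Model (4) corresponds to $B=aa'$ with $a\in\Delta$.

## 4 Discussion

Convex combinations of dependent features were introduced as one convenient description of mixed membership. The results above show that they are forced by coherence and betweenness. The modeler remains free to choose the joint law of the features and the law of the memberships. For mixed data, the corresponding choices are the law of the features and the law of $(z,\pi)$. For random functions, Theorem 2.3 applies through the finite-dimensional distributions.

The theorems concern how the law of an observation depends on the law of the features. They do not say that unknown features can be recovered from data, and they do not remove the rescaling problem described by Marco et al. (2022). Assumption 1 is appropriate when linear summaries are meaningful, so ordinal scales would need a separate treatment. We do not know whether the factor $K$ in Theorem 2.5 or the exponent $1/4$ in Theorem 2.6 can be improved.

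---

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Lemma 2.1

First let $G$ be a single row, and put $r(\delta)=\mathbb E\min(\delta|\eta|,1)$ for $\eta\sim T(G)$. Then $r(\delta)\downarrow0$ as $\delta\downarrow0$. If the law of $X$ is in $\mathcal D_1$, the matrix with rows $X$ and $G$ has its law in $\mathcal D_2$. Its outcome $(\xi,\eta)$ satisfies $\xi\sim T(X)$, $\eta\sim T(G)$ and $\xi+\delta\eta\sim T(X+\delta G)$. Hence

$$d\big(T(X),T(X+\delta G)\big)\le r(\delta).$$

For a general $X$ and $0<\delta'<\delta$, apply this bound to $X+\delta'G$, with an independent Gaussian increment of variance $\delta^2-\delta'^2$. It shows that $T(X+\delta G)$ is Cauchy as $\delta\downarrow0$. The limit exists and agrees with $T$ on $\mathcal D_1$. It sends the constant row $b\mathbf 1'$ to $\delta_b$, because $T(b\mathbf 1'+\delta G)$ is the law of $b+\delta\eta$.

For general $p$, let $y_\delta\sim T(F+\delta G)$. When $t\ne0$, the row $t'G$ is $|t|$ times a standard normal row, so $t'y_\delta+b$ converges in law to $T(t'F+b\mathbf 1')$. This also holds for $t=0$. The coordinates of $y_\delta$ are therefore tight, and by the Cramér–Wold theorem $y_\delta$ converges to the law with these projections. The same theorem gives agreement on $\mathcal D_p$ and commutation with all affine maps.

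Stochastic order is preserved by weak limits, so Assumption 2 is inherited. Every construction above preserves joint Gaussianity. ∎

### S1.2 Proof of Lemma 2.2

The idea is to label the possible values of $X$ by adding widely separated constants to them.

For an array $x=(x_1,\dots,x_n)$ of rows, let $T[x]$ be the value of $T$ at a uniformly chosen row of the array. For $h\in\mathbb R^n$, let $x\oplus h$ have rows $x_i+h_i\mathbf 1'$. Put $I(u)=[\min_ku_k,\max_ku_k]$. We say that $h$ *separates* $x$ if the intervals $h_i+I(x_i)$ are disjoint. In that case the two bounds in Assumption 2 coincide outside these intervals, so each interval has mass $1/n$. Thus

$$T[x\oplus h]=\frac1n\sum_{i=1}^n\lambda_i(x,h)*\delta_{h_i}\tag{S1}$$

for unique probability measures $\lambda_i(x,h)$ on $I(x_i)$.

*Step 1: $\lambda_i(x,h)$ depends only on $x_i$.* Let $h$ separate $x$, and let $\tilde x$ be an array with $\tilde x_i=x_i$. Put $\ell=(L,2L,\dots,nL)$. For large $L$, the vector $\ell-h$ separates $\tilde x-x$, and $\ell$ separates $\tilde x$.

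Apply (3) to $x\oplus h$ and $(\tilde x-x)\oplus(\ell-h)$, with the same random row index. Their sum is $\tilde x\oplus\ell$. By (S1),

$$\xi=h_{J_1}+\alpha,\qquad\eta=LJ_2-h_{J_2}+\beta,\qquad\xi+\eta=LJ_3+\gamma.$$

Here each $J_r$ is uniform on $\{1,\dots,n\}$, and $\alpha\in I(x_{J_1})$, $\beta\in I(\tilde x_{J_2}-x_{J_2})$, $\gamma\in I(\tilde x_{J_3})$. Consequently

$$L(J_3-J_2)=h_{J_1}-h_{J_2}+\alpha+\beta-\gamma.$$

The right side is bounded uniformly in $L$, so $J_2=J_3$ almost surely for large $L$.

On $\{J_3=i\}$ we then have $\beta=0$ and $\xi=h_i+\gamma\in h_i+I(x_i)$. This forces $J_1=i$ and $\alpha=\gamma$. The events $\{J_3=i\}$ and $\{J_1=i\}$ both have probability $1/n$, so they coincide almost surely. Hence $\lambda_i(x,h)=\lambda_i(\tilde x,\ell)$ for all large $L$.

The same argument gives $\lambda_i(\tilde x,\tilde h)=\lambda_i(\tilde x,\ell)$ for any $\tilde h$ separating $\tilde x$ and all large $L$. We may therefore write $\lambda_i(x,h)=\lambda_i(x_i)$. Permuting $x$ and $h$ together leaves $T[x\oplus h]$ unchanged, so $\lambda_i=\lambda$ does not depend on $i$.

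*Step 2: removing the labels.* Apply (3) to $x$ and $0\oplus\ell$. Now $\xi\sim T[x]$ is bounded, $\eta=LJ_2$, and $\xi+\eta=LJ_3+\gamma$. For large $L$ we again have $J_2=J_3$, so $\xi=\gamma$. Thus $T[x]=n^{-1}\sum_i\lambda(x_i)$. Taking all rows equal to $u$ gives $\lambda(u)=T(u)$. This proves the formula for arrays.

*Step 3: general laws.* If $\eta\sim T(Y)$, Assumption 2 gives $\mathbb P(|\eta|>s)\le2\mathbb P(\|Y\|_\infty>s)$. With (3), this yields

$$d\big(T(X),T(\tilde X)\big)\le2\,\mathbb E\min(\|X-\tilde X\|_\infty,1).\tag{S2}$$

Hence $x\mapsto T(x)$ is weakly continuous, and both sides of the asserted formula are continuous under convergence in probability. Realize $X$ as a function of a uniform variable, and approximate it by dyadic step functions. ∎

### S1.3 Proof of Theorem 2.3 and Corollary 2.4

*Part (a).* Rule (2) clearly satisfies both assumptions. Conversely, extend $T$ by Lemma 2.1. Applying it to two rows gives (3), so Lemma 2.2 holds.

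Let $(Z_1,\dots,Z_{K-1})$ be the outcome for the constant matrix $[I_{K-1},0]$, and put $Z_K=1-\sum_{k<K}Z_k$. For each $x\in\mathbb R^K$, coherence gives

$$\sum_kx_kZ_k=x_K+\sum_{k<K}(x_k-x_K)Z_k\sim T(x).$$

Taking $x=e_k$ and using betweenness shows that $z\in\Delta$. By Lemma 2.2, $T(t'F)$ is the law of $t'Fz$, with $z$ independent of $F$. The Cramér–Wold theorem gives (2).

If (2) holds on $\mathcal D_p$, it holds for the extension by continuity. Constant features then determine the law of $z$.

*Part (b).* Let $m_s(x)$ be the $s$th moment of $T(x)$. For constant rows $x$ and $u$, let $(\xi,\eta)$ be their joint outcome. Then $\xi\in I(x)$, $\eta\in I(u)$, and

$$m_s(\alpha x+\beta u)=\mathbb E(\alpha\xi+\beta\eta)^s.$$

Thus $m_s$ is a polynomial of degree at most $s$ on every line. Interpolating in each coordinate shows that it is a polynomial on $\mathbb R^K$. The displayed identity then extends to complex $\alpha$ and $\beta$, and gives $|m_s(x+iu)|\le(\|x\|_\infty+\|u\|_\infty)^s$. Therefore $\psi=\sum_si^sm_s/s!$ is entire, and

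$$|\psi(x+iu)|=|\mathbb Ee^{i\xi-\eta}|\le\exp\Big\{\sup_{z\in\Delta}\Big(-\sum_kZ_ku_k\Big)\Big\}.$$

By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), an entire function with this bound equals $\hat H(x)=\langle H,e^{i\sum_kZ_kx_k}\rangle$ for a distribution $H$ supported in $\Delta$.

For constant $F$, the function $t\mapsto\psi(t'F)$ is both the transform of $F_\#H$ and the characteristic function of $T(F)$. Hence $F_\#H=T(F)$ is a probability measure. Lemma 2.2 and the Cramér–Wold theorem give the formula for random $F$.

Conversely, let $H$ be as stated. Then $\hat H$ is continuous and bounded by $1$, so $\mathbb E[F_\#H]$ is a well-defined probability measure that depends continuously on the law of $F$. Betweenness holds because $x_\#H$ is supported in $I(x)$. The image of $H$ under the two rows $x$ and $\mathbf 1'$ is a probability measure on $\mathbb R\times\{1\}$. Thus $\hat H(x+b\mathbf 1')=e^{ib}\hat H(x)$, and coherence follows. Uniqueness follows from constant features, as in part (a).

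*Corollary 2.4.* Under (2), independent standard normal features give an outcome with second moment $\mathbb E|z|^2$. Identical standard normal features give second moment $1$. If the rule depends only on the separate laws, then $\mathbb E|z|^2=1$, so $z$ is almost surely a vertex of $\Delta$. The rule is then a finite mixture. The converse is immediate.

*Part (c).* For $P=1$, let $T$ average the $K$ quantile functions. This rule is affine equivariant. It satisfies betweenness because each quantile function lies between those of $\min_kX_k$ and $\max_kX_k$. It depends only on the separate laws, so if it had the form (2), the preceding argument would make it a finite mixture. However, it sends normal features with unit variances and means $(1,0,\dots,0)$ to $\mathcal N(1/K,1)$, which is not a mixture of them.

For $2\le P\le K-2$, choose concentric $(K-1)$-dimensional balls $B_r\subset B_{3r}\subset\Delta$. Let $H$ be the signed measure of total mass one with density proportional to $1_{B_{3r}}-2\cdot1_{B_r}$.

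A linear map to $\mathbb R^P$, restricted to the affine hull of $\Delta$, has fibers of some dimension $m\ge1$. A fiber that meets $B_r$ meets it in a ball of radius at most $r$, and meets $B_{3r}$ in a ball of radius at least $\sqrt8\,r$. Since $8^{m/2}>2$, all fiber integrals are nonnegative. Thus $H$ defines a rule as in part (b). It is not a positive measure, so by uniqueness the rule is not of the form (2). ∎

### S1.4 Proof of Theorem 2.5

Let $U$ be uniform on $[0,1)$. Regard all rows as Borel functions of $U$, extended periodically to $\mathbb R$. For a list of at most two bounded rows, let $\Lambda(\cdot)$ be the value of $T$ at the matrix that stacks these rows, $I_K$ and $U\mathbf 1'$. Denote the last $K+1$ coordinates of its outcome by $(z,u)$.

The hypotheses give two facts, each of which fails with probability at most $2\epsilon$:

- If an affine combination of the stacked rows is entrywise nonnegative, then the same combination of the outcome is nonnegative.
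- The outcome coordinate belonging to a row $g(U)\mathbf 1'$ equals $g(u)$.

For $(y,z,u)\sim\Lambda(X)$, put $\mathcal E(X)=\mathbb E\min(|y-X(u)z|,1)$. Three affine images of $\Lambda(X,Y)$ are within $\epsilon$ of $\Lambda(X)$, $\Lambda(Y)$ and $\Lambda(X+Y)$, respectively. Therefore

$$\mathcal E(X+Y)\le\mathcal E(X)+\mathcal E(Y)+3\epsilon.\tag{S3}$$

First take $X=1_A(U)e_k'$ and $Y=1_A(U)\mathbf 1'$, with outcome coordinates $y$ and $\beta$. The rows $X$, $Y-X$, $e_k'-X$ and $\mathbf 1'-Y-e_k'+X$ are nonnegative. Outside an event of probability $10\epsilon$, we therefore have $\beta=1_A(u)$ and

$$0\le y\le\beta,\qquad0\le Z_k-y\le1-\beta.$$

These are the product inequalities of McCormick (1976), and they force $y=1_A(u)Z_k$. Hence $\mathcal E(1_Ae_k')\le11\epsilon$.

Next take $X=f(U)e_k'$ with $0\le f\le1$. Outside an event of probability $8\epsilon$, both $y$ and $Z_k$ lie in $[0,1]$, so that $|y-f(u)Z_k|\le1$. Rescaling the first coordinate gives $\mathcal E(X/2)\le\mathcal E(X)/2+5\epsilon$.

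Let $\mathcal E^*\le1$ be the supremum of $\mathcal E(fe_k')$ over such $f$. Write $f=\frac121_A+\frac12\tilde f$, where $A=\{f\ge1/2\}$ and $0\le\tilde f\le1$. By (S3),

$$\mathcal E^*\le\big(\tfrac{11}2+5\big)\epsilon+\big(\tfrac12\mathcal E^*+5\epsilon\big)+3\epsilon,$$

so $\mathcal E^*\le37\epsilon$. Using (S3) again, $\mathcal E(X)\le(40K-3)\epsilon$ for all rows with entries in $[0,1]$.

It remains to make $z$ and $u$ independent. Let $g_s(u)=u+s\bmod1$. Under $\Lambda(g_s\mathbf 1')$, the laws of $(z,y)$ and $(z,u)$ are each within $\epsilon$ of $\Lambda(\varnothing)$, and $y=g_s(u)$ outside an event of probability $2\epsilon$. Under $\Lambda(\varnothing)$, the laws of $(z,g_s(u))$ and $(z,u)$ are therefore within $4\epsilon$. Averaging over $s\in[0,1)$ replaces $u$ by an independent uniform variable, at a cost of $4\epsilon$ in total variation.

Under $\Lambda(\varnothing)$, each of the conditions $Z_k\ge0$ and $\mathbf 1'z=1$ fails with probability at most $2\epsilon$. Replacing $z$ by $e_1$ when $z\notin\Delta$ thus costs at most $2(K+1)\epsilon$. Passing from the marginals of $\Lambda(X)$ to $T(X)$ and $\Lambda(\varnothing)$ costs $2\epsilon$. Since $d$ is bounded by total variation, the total error is at most $(42K+5)\epsilon\le45K\epsilon$. ∎

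### S1.5 Proof of Theorem 2.6

Let $\chi_1,\chi_2,\dots$ be independent standard normal variables. If $\sigma\in(0,\infty)^K$, all entries of the row $(\chi_1-s)\sigma'$ have the same sign. Betweenness at zero then gives the equality

$$T\big((\chi_1-s)\sigma'\big)\big((-\infty,0]\big)=\mathbb P(\chi_1\le s).\tag{S4}$$

*Part (a).* The extended rule has Gaussian outcomes, possibly degenerate. On the vector space of rows $X=\nu'+\sum_{j=1}^K\chi_j\phi_j'$, let $m(X)$ and $v(X)$ be the mean and variance of $T(X)$. By coherence for two rows, $m$ is linear and $v$ is a quadratic form on every plane. By the parallelogram law, $v$ is a nonnegative quadratic form on the whole space.

For a constant row, the outcome is both bounded and Gaussian, so it is a point mass. Hence $v(\nu')=0$ and $m(\nu')=\nu'z$ for a fixed $z$, which lies in $\Delta$ by betweenness. Changing the sign of one $\chi_j$ preserves the law of $X$. Thus $m(\chi_j\phi_j')=0$, and terms with different $j$ are orthogonal for $v$. It follows that

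$$T(X)=\mathcal N\Big(\nu'z,\ \sum_jQ(\phi_j)\Big),\qquad Q(\phi)=v(\chi_1\phi').$$

Equation (S4) with $s=1$ gives $Q(\sigma)=(\sigma'z)^2$ on the positive orthant, and hence everywhere. This proves (4) for $p=1$. The Cramér–Wold theorem gives the general case.

*Part (b).* We use rotation invariance, in the spirit of the finite de Finetti theorems of Diaconis et al. (1992). Apply $T$ to the matrix that stacks $I_K,\chi_1I_K,\dots,\chi_MI_K$, and write the outcome as $(z,u_1,\dots,u_M)$. Then $z\sim T(I_K)$ lies in $\Delta$, and its law does not depend on $M$.

If $\operatorname{rank}\Sigma\le M$, we can write $F=_d\mu+\sum_{m=1}^M\chi_m\Phi_m$, with $\sum_m\|\Phi_m\|_{\mathrm F}^2=\operatorname{tr}\Sigma$. By coherence,

$$T(F)=\operatorname{law}\Big(\mu z+\sum_m\Phi_mu_m\Big).\tag{S5}$$

Let $U$ be the $M\times K$ matrix with rows $u_m'$. Rotating $(\chi_1,\dots,\chi_M)$ preserves the feature law, so $(z,OU)=_d(z,U)$ for every orthogonal $O$. By (S4), $u_1'\sigma/z'\sigma$ is standard normal. Rotation invariance then gives

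$$U\sigma/z'\sigma\sim\mathcal N(0,I_M)\qquad\text{for every }\sigma\in(0,\infty)^K.$$

In particular, $\eta=U\mathbf 1\sim\mathcal N(0,I_M)$. Define the random quadratic form $q(\sigma)=|U\sigma|^2/M-(z'\sigma)^2$. The variance of a chi-squared variable gives $\mathbb E|q(\sigma)|\le\sqrt{2/M}$ on $(0,1]^K$. By Fatou's lemma, the bound holds on $[0,1]^K$.

Put $V=U-\eta z'$, with rows $v_m'$. For $\phi\in[0,1]^K$, let $c=z'\phi\in[0,1]$. Since $V\phi=U(\phi-c\mathbf 1)$ and $z'(\phi-c\mathbf 1)=0$,

$$|V\phi|^2/M=q(\phi-c\mathbf 1)=(1-c)q(\phi)+c\,q(\mathbf 1-\phi)-c(1-c)q(\mathbf 1).$$

The expectation is at most $\frac94\sqrt{2/M}$. Since $V\mathbf 1=0$, shifting and rescaling $\phi$ shows that for all $\phi\in\mathbb R^K$,

$$\mathbb E|V\phi|^2/M\le\tfrac94\sqrt{2/M}\,(\max_k\phi_k-\min_k\phi_k)^2\le\tfrac92\sqrt{2/M}\,|\phi|^2.$$

Rotation invariance gives $\mathbb Ev_mv_l'=0$ for $m\ne l$, and $\mathbb Ev_mv_m'=\mathbb EV'V/M$. Therefore

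$$\mathbb E\Big|\sum_m\Phi_mv_m\Big|^2\le\tfrac92\sqrt{2/M}\,\operatorname{tr}\Sigma.\tag{S6}$$

The vector $\eta$ may still depend on $z$. Write $\eta=R\theta$ with $R=|\eta|$. By rotation invariance, $\theta$ is uniform on the sphere and independent of $(z,R)$. Let $\tilde R$ be a copy of $R$, independent of everything else. Then $\tilde\eta=\tilde R\theta$ is standard normal and independent of $z$. The Gaussian Poincaré inequality gives $\operatorname{Var}R\le1$, and $|z|\le1$, so

$$\mathbb E\Big|\sum_m(\eta_m-\tilde\eta_m)\Phi_mz\Big|^2\le\frac2M\operatorname{tr}\Sigma.\tag{S7}$$

Now $\mu z+\sum_m\tilde\eta_m\Phi_mz$ has the law of $Fz$ with $z$ independent of $F$. Combine (S5)–(S7), and note that $(\frac92\sqrt2)^{1/2}+\sqrt2<4$. If $P=\infty$, let $M\to\infty$.

*Part (c).* Write each Gaussian feature matrix as $F=\mu+\sum_{m=1}^{KP}\chi_m\Phi_m$. Let the outcome be $f_1$ if $\sum_{m\le KP}\chi_m^2\le1$, and $f_2$ otherwise. Two representations of the same law differ by an orthogonal transformation of $(\chi_1,\dots,\chi_{KP})$, so the rule is well defined. It satisfies both assumptions and is continuous in $(\mu,\Sigma)$.

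For the row $(\chi_1,0,\dots,0)$, its outcome is bounded and not almost surely zero. Under (2), the outcome $Z_1\chi_1$ is either unbounded or almost surely zero. ∎

### S1.6 Proof of Theorem 2.7

Model (5) satisfies Assumption 3 by inspection. We prove the converse.

*Step 1: a universal feature law.* Fix $n$ and $q\ge1$, and let $U$ be uniform on $\{1,\dots,n\}$. Let feature $k$ have as its continuous part the $n\times K$ matrix with a one in position $(U,k)$ and zeros elsewhere. Let each of its $q$ items equal $(U,k)$. Write the outcome as $\big(W,(U_1,\kappa_1),\dots,(U_q,\kappa_q)\big)$.

Taking row sums of the matrix and first components of the items makes all features coincide. Hence $U_1=\dots=U_q$, this index is uniform, and the row sums of $W$ are one in row $U_1$ and zero elsewhere. By betweenness, every entry of $W$ is nonnegative. Thus row $U_1$ is some $z\in\Delta$, and the other rows vanish.

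Permuting $\{1,\dots,n\}$ is admissible and preserves the feature law. Therefore $U_1$ is independent of $(z,\kappa_1,\dots,\kappa_q)$.

Taking column sums and second components maps feature $k$ to the constant $(e_k,k,\dots,k)$. So the law of $(z,\kappa_1,\dots,\kappa_q)$ does not depend on $n$, is consistent in $q$, and is invariant under permutations of the labels. De Finetti's theorem, applied to the exchangeable sequence $(z,\kappa_j)_{j\ge1}$, gives $\pi$ as in (5). Since $\pi$ is the limiting frequency of the labels, the law of $(z,\pi)$ is unique.

Any feature law with $n$ equally likely configurations is an admissible image of the universal one. This proves (5) for such laws.

*Step 2: general laws.* Realize the features as functions of a uniform variable, and approximate them in probability by dyadic step functions $\tilde f_k$ in the same format. Let $E$ indicate that some categorical entry of some feature differs from its approximation.

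Form augmented features with continuous part $(f_k^0,\tilde f_k^0)$ and $j$th item $(f_k^j,\tilde f_k^j,E)$. As the category set for this item, take $\{(c,\tilde c,e):c=\tilde c\text{ or }e=1\}$. The augmented outcome couples the outcomes of the original and the approximating features.

Recoding item $j$ to its last component, and discarding everything else, makes all features coincide. The two outcomes therefore differ in item $j$ with probability at most $\mathbb P(E=1)$, which tends to zero. Their continuous coordinates differ by amounts that tend to zero in probability, by the argument for (S2). The right side of (5) also converges, which completes the proof. ∎

### S1.7 Proof of Lemma 2.8

Put $\rho(X)=\mathbb E\min(|y|,1)$ for $y\sim T(X)$. This depends only on the law of $X$. By coherence, it is even and subadditive, and $\rho(tX)\to0$ as $t\to0$ for each fixed $X$.

By subadditivity, it suffices to treat $X_n=D_ne_k'$. We abbreviate $\rho(De_k')$ to $\rho(D)$. It also suffices to find, in any subsequence, a further subsequence along which $\rho(D_n)\to0$. We may therefore assume that $\|D_n\|_{n+1}\le4^{-n}$.

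Let $\varepsilon$ be an independent random sign, and put $s=2^{-n}$ and $Y_n=2^nD_n+s\varepsilon$. Then $\mathbb EY_n=0$, $\|Y_n\|_{n+1}\le2s$, and $m:=\mathbb EY_n^+\ge s/2$.

We write $Y_n$, in law, as a difference of two identically distributed variables. This device goes back to Kwapień (1984). Here we obtain it from the two-point decomposition used in Skorokhod embedding. Let $(\alpha,\beta)$ equal $(0,0)$ with probability $\mathbb P(Y_n=0)$, and give it the measure

$$m^{-1}(\alpha+\beta)\,\mathbb P(-Y_n\in d\alpha)\,\mathbb P(Y_n\in d\beta)$$

on $(0,\infty)^2$. The total mass is one.

Given $(\alpha,\beta)$, let $\tilde A_n$ be uniform on $[0,\alpha+\beta)$. Put $A_n=\tilde A_n+\beta$ if $\tilde A_n<\alpha$, and $A_n=\tilde A_n-\alpha$ otherwise. Set both to zero if $\alpha=\beta=0$. Then $A_n=_d\tilde A_n$ and $A_n-\tilde A_n=_dY_n$. Moreover,

$$\mathbb EA_n^r\le\mathbb E(\alpha+\beta)^r\le2^rm^{-1}\mathbb E|Y_n|^{r+1}.$$

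This is finite for all $r\ge1$, and at most $(16\cdot2^{-n})^r$ for $1\le r\le n$.

Take the pairs $(A_n,\tilde A_n)$ to be independent. Then $B=\sum_nA_n$ has finite moments of all orders. The variable $B_n=B-A_n+\tilde A_n$ has the same law as $B$, and $B-B_n=_dY_n$. Since $D_n=2^{-n}Y_n-4^{-n}\varepsilon$,

$$\rho(D_n)\le2\rho(2^{-n}B)+\rho(4^{-n}\varepsilon)\to0.\qquad∎$$

### S1.8 Proof of Theorem 2.9

Given the coefficients, the series in (6) converges in $L^2$. The resulting rule is coherent because $\mathbf 1'a=1$. Conditioning on the coefficients also shows that the law in (6) is weakly continuous under $L^2$ convergence of $F$.

For the converse, we use the following result (Kallenberg, 2005, Theorem 2.18). Let $\xi$ be an $\mathbb R^K$-valued process on $[0,1]$ that starts at zero, is continuous in probability and has exchangeable increments. Then it has a version

$$\xi(t)=at+S^{1/2}B^\circ(t)+\sum_jw_j\big(1\{\tau_j\le t\}-t\big).\tag{S8}$$

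Here $B^\circ$ is a standard Brownian bridge in $\mathbb R^K$, the $\tau_j$ are independent uniform variables, and the coefficients $(a,S,(w_j))$ satisfy $\sum_j|w_j|^2<\infty$. These three objects are independent. The law of $\xi$ determines the joint law of $a$, $S$ and the multiset of nonzero $w_j$.

Let $U$ be uniform on $(0,1]$. Define the law of $(\xi(t_1),\dots,\xi(t_r))$ by applying $T$ to the matrix that stacks the blocks $1\{U\le t_i\}I_K$. These laws are consistent by coherence, so they define a process with $\xi(0)=0$.

Its increments over disjoint intervals $A_i$ are the outcome for the blocks $1\{U\in A_i\}I_K$. They are therefore exchangeable when the intervals have equal length. An increment over an interval of length $h$ has the law of $\xi(h)$. Writing $1\{U\le h\}=(1\{U\le h\}-h)+h$ and using Lemma 2.8 shows that $\xi$ is continuous in probability. Hence (S8) holds. Also, $\mathbf 1'a=\mathbf 1'\xi(1)\sim T(\mathbf 1')=\delta_1$.

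Suppose that $F=F(U)$ takes the value $H_i$ on the $i$th interval $A_i$ of a finite partition. By coherence, $T(F)$ is the law of

$$\sum_iH_i\,\xi(A_i)=\mu a+\sum_j\big(F(\tau_j)-\mu\big)w_j+\sum_iH_iS^{1/2}B^\circ(A_i),$$

where $\xi(A_i)$ and $B^\circ(A_i)$ denote increments. Given the coefficients and the $\tau_j$, the last term is centered Gaussian with covariance

$$\mathbb E\big[(F-\mu)S(F-\mu)'\mid S\big]=\sum_{k,l}S_{kl}C^{(k,l)}.$$

This is (6).

Every law in $\mathcal L_p$ is the law of some Borel function $F(U)$. Its dyadic conditional expectations $F^{(n)}$ converge to $F$ in every $L^r$, and $F-F^{(n)}$ has mean zero. For each $t$, coherence and Lemma 2.8 give

$$d\big(T(t'F),T(t'F^{(n)})\big)\le\rho\big(t'F-t'F^{(n)}\big)\to0.$$

Both sides of (6) therefore pass to the limit.

Finally, any representation (6) on $\mathcal D_p$ extends to $\mathcal L_p$ by $L^2$ continuity, and so reproduces the process (S8). Uniqueness follows from the uniqueness in Kallenberg's theorem. ∎
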